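# Parameter-Efficient Fine-Tuning with Attention Controls: A Sharp Worst-Case Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) model fine-tuning as a control of gain $\varepsilon$ acting on a frozen continuous-depth network. They support their attention controller by numerically checking a span condition, under which the outputs can be moved by order $\varepsilon$ in every direction. We determine how much of this survives on worst-case data, counting only displacements that keep equal tokens of a sample equal.

For each $k\ge2$ we construct $\binom{2k}{k}$ samples, with repeated tokens, and a frozen transformer block without layer normalization. On this instance, every softmax attention controller with affine keys and values covers a ball of radius only $O(\varepsilon^{2k-2})$, whatever its rank and number of heads. Conversely, the controller of Zhang et al., with rank one and a bias, attains this order on every dataset of at most that size, provided the samples are nonconstant and distinct up to permutation and shift. This holds for every piecewise $C^2$ permutation-equivariant backbone.

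The worst-case exponent for $N$ such samples is therefore $\log_2N+\frac12\log_2\log_2N+O(1)$. Without repeated tokens, it lies between $\Omega(\sqrt{\log N})$ and $O(\log N)$. Applying $\tanh$ to the controller's output reduces it to $1$.

## 1. Introduction

Low-rank adapters (Hu et al., 2021; Chen et al., 2022) tune a large model through small trainable modules. Zhang et al. (2024) treat these modules as controllers. They prove local controllability when the controller's values on the dataset span all directions at every depth, and we call this the *span condition*. Linear controllers violate it on large datasets. Token-wise controllers violate it when samples share a patch. These failures motivate their Attention-augmented Nonlinear Control (ANC). They check the span condition for ANC on a random example and leave general data open.

Shared patches are the natural test of this design, since they are the reason for adding attention. We ask how large a ball of output corrections a controller of gain $\varepsilon$ can cover on such data. If the radius is of order $\varepsilon^\kappa$, then correcting all errors of a small size $\rho$ requires a gain of order $\rho^{1/\kappa}$. The span condition gives $\kappa=1$.

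No fixed exponent holds for all datasets. Attention sees a sample through ratios of its partition function. When partition functions share many factors, even long products of these ratios satisfy a linear relation. The relation identifies a direction in which all heads are weak.

We make three contributions.

1. **A lower bound.** On $\binom{2k}{k}$ explicit samples with repeated tokens and a suitable backbone, no softmax controller with affine keys and values has an exponent below $2k-2$ (Theorem 4.1). With distinct tokens in each sample and a zero backbone, the exponent is still unbounded (Theorem 4.6).
2. **A matching guarantee.** Rank-one ANC achieves $2k-2$ on any $N\le\binom{2k}{k}$ nonconstant samples that are distinct up to permutation and shift. The backbone may be any piecewise $C^2$ field that keeps equal tokens equal (Theorem 4.4). Thus extra rank, extra heads and untied weights cannot improve the worst-case exponent at these sample sizes.
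3. **A remedy.** On the same datasets and backbones, one parameter-free activation after ANC gives exponent $1$ (Proposition 5.1).

## 2. Related Works

**Controllability of Transformers.** Geshkovski et al. (2024) and Cheng et al. (2025) prove interpolation and approximation results using both attention and feed-forward layers. Barboni et al. (2026) relate injectivity of the attention tangent kernel to linear independence of log-sum-exp functions, which is a first-order property.

The closest result is due to Marcotte and Bruna (2026). For untied attention without a frozen drift, they prove direct spanning when no two tokens in the batch are proportional. They also prove full Lie rank on a larger domain that allows shared tokens. Their argument does not quantify the length of the brackets needed. Theorem 4.6 shows that this length is unbounded on their domain, even when all attention heads are available. Goncharova et al. (2026) give a general bracket criterion for nonlocal dynamics and point out the cost of long brackets. We know of no earlier determination of the worst-case exponent for attention.

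**Tools from Control and Algebra.** Our guarantee is a quantitative use of the return method (Coron, 2007) and of chattering (Gamkrelidze, 1978). Our backbone creates a quadratic drift, a classical obstruction studied by Beauchard and Marbach (2018).

The algebra has a close precedent in polynomial identity testing. Hu, van Melkebeek and Morgan (2022) study polynomials that vanish on the evaluations of low-degree rational functions. They obtain determinantal generators and a sharp binomial bound on the number of monomials. The determinant in Lemma A.2 is of their form, and Lemma A.5 is a version of their count for exponential sums. We prove both lemmas here. Our contribution is to show that this algebra determines the reachable radius of attention controllers.

## 3. A Quantitative Control Formulation

### 3.1. Preliminary and Notations

A sample is $x=(x^1,\dots,x^m)\in(\mathbb R^d)^m$, with $d\ge2$. A dataset $X=(x_1,\dots,x_N)$ is **admissible** if:

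- each sample contains at least two different tokens;
- no sample is obtained from another by permuting its tokens and adding one common vector to them.

Different samples may share any number of tokens.

Permutation-equivariant dynamics cannot separate equal tokens of one sample. We therefore work in the Euclidean space
$$E=\{\delta\in(\mathbb R^d)^{mN}:\ \delta_i^j=\delta_i^l\text{ whenever }x_i^j=x_i^l\}.$$
It contains $X$, and it is the whole space if no sample repeats a token.

### 3.2. Dynamics and Controllers

Following Zhang et al. (2024), all samples evolve under one measurable control:
$$\dot x(s)=h(x(s),s)+\varepsilon g(x(s),u(s)),\qquad s\in[0,S],\quad u(s)\in\mathcal U,\tag{1}$$
where $\mathcal U$ is compact. Write $H(\cdot,s)$ and $G_u$ for $h$ and $g$ applied to all samples at once.

A **backbone** is a field $h$ that is $C^2$ in $(x,s)$ on each of finitely many closed time intervals partitioning $[0,S]$. We require that the frozen trajectory $X(s)$ exists on $[0,S]$ and that $H(E,s)\subset E$. The last requirement is automatic if $h$ is permutation equivariant or if no sample repeats a token.

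We use ANC with a bias, as in Section 6.2 of Zhang et al.:
$$g(x,u)^j=\tilde x^j+\sum_l\frac{e^{\tilde x^j\cdot\tilde x^l}}{\sum_{l'}e^{\tilde x^j\cdot\tilde x^{l'}}}\,\tilde x^l,\qquad \tilde x^j=Ax^j+b.\tag{2}$$
Here $\mathcal U=\{(A,b):\operatorname{rank}A\le r,\ \|A\|\le R,\ |b|\le R\}$, for any fixed $r\ge1$ and $R>0$.

The lower bounds cover a larger class. Let
$$\operatorname{Att}_x(p)=\nabla_p\log\sum_le^{p\cdot x^l}$$
be the softmax average of the tokens under the query $p$.

**Definition 3.1.** A *softmax controller* has the form
$$g(x,u)^j=\psi_u(x^j)+\sum_{a=1}^{n}O_{u,a}(x^j)\operatorname{Att}_x\big(q_{u,a}(x^j)\big).\tag{3}$$
The vector-valued maps $\psi_u,q_{u,a}$ and the matrix-valued maps $O_{u,a}$ are smooth. They and all their derivatives are jointly continuous in the token and $u$.

This includes multi-head attention with affine keys and values, smooth token-wise gates, and any smooth token-wise network in parallel. ANC is the case $\psi(y)=Ay+2b$, $O=A$, $q(y)=A^\top(Ay+b)$.

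### 3.3. The Reachable Radius

**Definition 3.2.** The *reachable radius* $\rho(\varepsilon)$ is the supremum of the $\rho\ge0$ such that every point of $E$ within distance $\rho$ of $X(S)$ is the terminal state of (1) for some control.

Without repeated tokens, positivity of $\rho(\varepsilon)$ expresses the local controllability considered by Zhang et al. Gronwall's inequality gives $\rho(\varepsilon)=O(\varepsilon)$.

All estimates below hold for sufficiently small $\varepsilon>0$. The constants $c,C>0$ may depend on the dataset, backbone, controller and $S$. They do not depend on $\varepsilon$ or $u(\cdot)$.

## 4. Controllability Analysis

### 4.1. An Obstruction for Every Softmax Controller

**Theorem 4.1.** *Let $k,d\ge2$. There is an admissible dataset of $N=\binom{2k}{k}$ samples, each with $(2k+1)^k$ tokens counted with repetition, and a backbone for which every softmax controller satisfies*
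$$\rho(\varepsilon)\le C\varepsilon^{2k-2}.$$
*The backbone is the residual field of one fixed ViT block with GELU activation and no layer normalization.*

*Proof Idea.* Index the samples by the $k$-subsets $T$ of $\{1,\dots,2k\}$. Sample $T$ contains the token $te_1$ as often as the coefficient of $\xi^t$ in
$$P_T(\xi)=\prod_{a\in T}(2k+1-a+a\xi).\tag{4}$$
A determinant identity gives a signed sum over samples that annihilates all products of $k-1$ attention weights. Each linearized interaction with the controller supplies one more weight and costs a factor $\varepsilon$. A displacement of size $\eta$ therefore changes the signed sum by at most order $\varepsilon^{k-1}\eta$. We choose the backbone to push the sum upward by order $\eta^2$. The sum can then decrease by at most order $\varepsilon^{2k-2}$. □

**Remark 4.2.** The instance is fixed before the controller is chosen. Enlarging the controller within (3) can change the constant but cannot lower the exponent. Full proofs of all results are in Appendix A.

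### 4.2. A Matching Guarantee at Rank One

A combination of controls can vanish on the data and still have a nonzero derivative there. Such a combination leaves the frozen trajectory unchanged but alters how small displacements propagate.

Let $\mathfrak g=\operatorname{span}\{G_u:u\in\mathcal U\}$, viewed as a space of vector fields on $E$. Define
$$\begin{aligned}V_1(Y)&=\{f(Y):f\in\mathfrak g\},\\ V_{j+1}(Y)&=V_j(Y)+\operatorname{span}\{Df(Y)v:\ f\in\mathfrak g,\ f(Y)=0,\ v\in V_j(Y)\}.\end{aligned}$$
The span condition, taken within $E$, says that $V_1(X(s))=E$.

**Proposition 4.3.** *Suppose that $0\in\mathcal U=-\mathcal U$, that each $G_u$ is a smooth field on $E$, and that $G_{-u}=-G_u$. If $V_k(X(s))=E$ throughout some time interval of positive length, then*
$$\rho(\varepsilon)\ge c\,\varepsilon^{\max\{1,\,2k-2\}}.$$

**Theorem 4.4.** *Let $k\ge2$. For every admissible dataset with $N\le\binom{2k}{k}$, every backbone and every rank $r\ge1$, ANC satisfies*
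$$\rho(\varepsilon)\ge c\,\varepsilon^{2k-2}.$$
*If no token occurs in two different samples, then $\rho(\varepsilon)\ge c\varepsilon$.*

*Proof Idea.* Project the tokens onto a generic line and extend each sample's partition function $Z_i$ to the complex plane. Each step from $V_j$ to $V_{j+1}$ supplies one Taylor coefficient of $Z_i$ and one polar coefficient of $1/Z_i$. At a point where the orders of vanishing differ, the first selects the samples of least order and the second selects those of greatest order. These two sets are disjoint, so Pascal's rule bounds the number of steps needed to isolate one sample. □

Let $\kappa(N)$ be the infimum of the $\kappa$ such that ANC has $\liminf_{\varepsilon\to0}\rho(\varepsilon)/\varepsilon^\kappa>0$ for all $d\ge2$, all $m$, all admissible datasets of at most $N$ samples, and all backbones.

**Corollary 4.5.** *For every $k\ge2$,*
$$\kappa\Big(\tbinom{2k}{k}\Big)=2k-2.$$
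*Consequently, $\kappa(N)=\log_2N+\frac12\log_2\log_2N+O(1)$.*

*Proof.* Combine Theorems 4.1 and 4.4. The asymptotic formula follows because $\kappa$ is nondecreasing and $\log_2\binom{2k}{k}=2k-\frac12\log_2k+O(1)$. □

### 4.3. Distinct Tokens and a Zero Backbone

The exponent remains unbounded without repeated tokens and without a specially chosen drift.

**Theorem 4.6.** *Let $j\ge1$, $d\ge2$ and $K=8j-3$. There is an admissible dataset of $N=2^{K(2K+1)}$ samples, each with $m=2^K$ distinct tokens, on which every softmax controller with $h=0$ satisfies*
$$\rho(\varepsilon)\le C\varepsilon^{j+1}.$$
*At this dataset, the Lie brackets of length at most $j$ of all fields of the form (3) do not span the state space.*

Together with Theorem 4.4, this places the worst-case exponent for distinct tokens between $\Omega(\sqrt{\log N})$ and $O(\log N)$. The tokens in the construction have the form $e_2+te_1$. They are nonzero and pairwise nonproportional within a sample, and no two samples are related by a signed permutation. For $d\ge3$, the dataset thus lies in the domain on which Marcotte and Bruna prove interpolation.

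## 5. Nonlinear Controller Design

The obstruction uses the fact that (3) is affine in the attention output. This suggests the modification
$$g^\sharp(x,u)=\tanh\big(g(x,u)\big),\tag{5}$$
where $g$ is ANC and $\tanh$ acts on each coordinate.

**Proposition 5.1.** *For every admissible dataset, every backbone and every rank $r\ge1$, the controller (5) satisfies $c\varepsilon\le\rho(\varepsilon)\le C\varepsilon$.*

The placement of the nonlinearity matters. A smooth token-wise network of any size in parallel with attention remains subject to Theorem 4.1. One activation after attention removes the obstruction without adding parameters.

## 6. Two Toy Examples

For $k=2$, construction (4) gives six samples of 25 tokens.

| $T$ | copies of $0$ | copies of $e_1$ | copies of $2e_1$ | weight $c_T$ |
|---|---|---|---|---|
| 12 | 12 | 11 | 2 | −1 |
| 13 | 8 | 14 | 3 | 4 |
| 14 | 4 | 17 | 4 | −3 |
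| 23 | 6 | 13 | 6 | −3 |
| 24 | 3 | 14 | 8 | 4 |
| 34 | 2 | 11 | 12 | −1 |

For every query, the $c_T$-weighted sum of the attention paid to any one token value is zero. For example, the query $(\log2)e_1$ and the token $0$ give
$$-\tfrac{12}{42}+\tfrac{32}{48}-\tfrac{12}{54}-\tfrac{18}{56}+\tfrac{12}{63}-\tfrac{2}{72}=0.$$

The span condition already fails on four samples of four distinct tokens. Take $\{0,a,b,a+b\}e_1$ with $a\in\{1,3\}$ and $b\in\{2,6\}$. The logarithm of $(1+\xi^a)(1+\xi^b)$ is a function of $a$ plus a function of $b$. Hence the alternating sum of the four velocities of the token $0$ vanishes for every softmax controller. With $h=0$, this gives $\rho(\varepsilon)=O(\varepsilon^2)$, and ANC attains that order by Theorem 4.4.

## 7. Conclusion

On admissible datasets with repeated tokens allowed, the worst-case exponent of ANC is exactly $2k-2$ for $\binom{2k}{k}$ samples, and no controller of the form (3) does better. An output activation reduces the exponent to one.

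These results concern continuous depth and small gain. The hard datasets are highly structured, and we make no claim that they are typical of images. The lower bounds do not cover nonlinear keys. For samples without repeated tokens, the gap between $\sqrt{\log N}$ and $\log N$ remains open.

## A. Proofs of the Theorems and Propositions

Let $n_i(y)$ be the number of copies of the token $y$ in sample $i$. An element of $E$ is a family of vectors $\delta(i,y)\in\mathbb R^d$, one for each pair with $n_i(y)>0$.

For $\sigma\in\mathbb R^N$ and $e\in\mathbb R^d$, let $[\sigma,y,e]\in E$ move the token $y$ by $\sigma_ie$ in each sample $i$ that contains it, and leave other tokens fixed. Vectors indexed by samples are multiplied entrywise. A product of subspaces means the span of the products, and a zeroth power means the constant vectors.

### A.1. Products of Attention Weights

Suppose that all tokens have the form $y_t=y_0+te_1$ with $t\in\mathbb Z_{\ge0}$. Set
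$$P_i(\xi)=\sum_tn_i(y_t)\xi^t,\qquad \mathcal R=\operatorname{span}\Big\{\big(P_i(\xi')/P_i(\xi)\big)_i:\ \xi,\xi'>0\Big\},$$
$$W_j=\operatorname{span}\{[\sigma,y,e]:\ \sigma\in\mathcal R^j,\ y\text{ a token},\ e\in\mathbb R^d\}.$$
Since $\mathcal R$ contains the constants, $W_j\subset W_{j+1}$.

**Lemma A.1.** *If $f=G_u$ comes from a softmax controller, then:*

1. *$f(X)\in W_1$;*
2. *$Df(X)W_j\subset W_{j+1}$;*
3. *$D^nf(X)[W_{j_1},\dots,W_{j_n}]\subset W_{j_1+\dots+j_n+n+1}$.*

*Proof.* Under the query $p$, the total weight of $y_t$ in sample $i$ is
$$a_i(y_t;p)=n_i(y_t)\xi^t/P_i(\xi),\qquad \xi=e^{p_1}.$$
Extracting the coefficient of $(\xi')^t$ in the definition of $\mathcal R$ shows that $a(y_t;p)\in\mathcal R$. As $\mathcal R$ is finite dimensional, it also contains all $p$-derivatives of this vector. Statement 1 follows from $\operatorname{Att}_{x_i}(p)=\sum_ya_i(y;p)y$.

At fixed $p$, the derivative of $\operatorname{Att}_{x_i}(p)$ in the direction $\delta$ is
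$$\nabla_p\sum_{y'}a_i(y';p)\,p\cdot\delta(i,y').$$
Apply the chain rule to (3). Each coordinate of $(Df(X)\delta)(i,y)$ is then a sum of terms $\sigma_i\,\delta(i,y')_l$ with $\sigma\in\mathcal R$. In each term, either $y'=y$, or $\sigma_i=0$ whenever sample $i$ lacks $y'$. This proves statement 2.

If the softmax scores vary at rates $\dot\zeta_y$, the weights vary at rates $a_y(\dot\zeta_y-\sum_{y'}a_{y'}\dot\zeta_{y'})$. So each term of $D^nf(X)[\delta_1,\dots,\delta_n](i,y)$ is a product of a coefficient independent of $i$, at most $n+1$ weights, and one coordinate of each $\delta_l$. That coordinate is taken at $y$ or at a token whose weight is among the factors. This proves statement 3. □

### A.2. Proof of Theorem 4.1

Use the dataset (4), with $y_0=0$. Every sample has $P_T(1)=(2k+1)^k$ tokens and contains exactly the values $y_0,\dots,y_k$. The polynomials $P_T$ have different sets of roots, so the dataset is admissible. Put
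$$\Sigma T=\sum_{a\in T}a,\qquad \Delta(T)=\prod_{a<b,\ a,b\in T}(b-a),\qquad c_T=(-1)^{\Sigma T}\Delta(T)\Delta(T^c).$$

**Lemma A.2.** *The vector $(c_T)$ annihilates $\mathcal R^{k-1}$.*

*Proof.* Given positive $\xi_l,\xi_l'$ for $1\le l<k$, let
$$\alpha(a)=\prod_l(2k+1-a+a\xi_l'),\qquad\beta(a)=\prod_l(2k+1-a+a\xi_l).$$
Consider the $2k\times2k$ matrix whose row $a$ is
$$\big(\alpha(a),a\alpha(a),\dots,a^{k-1}\alpha(a),\ \beta(a),a\beta(a),\dots,a^{k-1}\beta(a)\big).$$
Its columns evaluate $2k$ polynomials of degree at most $2k-2$, so it is singular. Laplace expansion along the first $k$ columns gives
$$\sum_Tc_T\prod_{a\in T}\alpha(a)\prod_{a\notin T}\beta(a)=0.$$
Dividing by $\prod_{a=1}^{2k}\beta(a)>0$ yields $\sum_Tc_T\prod_lP_T(\xi'_l)/P_T(\xi_l)=0$. □

It follows that the nonzero functional
$$\ell(\delta)=\sum_T\sum_{t=0}^kc_T\,e_1\cdot\delta(T,y_t)$$
vanishes on $W_{k-1}$.

**The backbone.** Let $\mu(x)$ be the mean first coordinate of the tokens of $x$. On sample $T$ it equals $P_T'(1)/P_T(1)=\Sigma T/(2k+1)$, so it determines the sign of $c_T$. Put $z_{T,t}=te_1+\mu(x_T)e_2$. Choose a one-hidden-layer GELU network $F:\mathbb R^d\to\mathbb R^d$ that satisfies
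$$F(z)=-z_2e_2+(-1)^{\Sigma T}|z-z_{T,t}|^2e_1+O(|z-z_{T,t}|^3)$$
near every $z_{T,t}$. These requirements agree whenever two of the points coincide.

Such a network exists. For a smooth nonpolynomial activation, one-hidden-layer networks are dense in $C^2$ on compact sets (Pinkus, 1999, Theorem 4.1). Their 2-jets at finitely many points therefore form a dense linear subspace of a finite-dimensional space, which must be the whole space.

Define
$$h(x)^j=\mu(x)e_2+F\big(x^j+\mu(x)e_2\big).$$
This is $\mathrm{MHSA}(x)+\mathrm{FFN}(x+\mathrm{MHSA}(x))$ for one head with zero scores and value matrix $e_2e_1^\top$.

Let $\Pi$ project every token onto $e_2$, and write $\delta_T$ for the displacement of sample $T$. Then
$$H(X+\delta)(T,y)=-(\Pi\delta)(T,y)+(-1)^{\Sigma T}\big|\delta(T,y)+\mu(\delta_T)e_2\big|^2e_1+O(|\delta|^3).$$
In particular, $X(s)\equiv X$. The linear map $\delta\mapsto(\delta(T,y)+\mu(\delta_T)e_2)_{T,y}$ is invertible, because $\mu$ reads only first coordinates. Also $(-1)^{\Sigma T}c_T>0$ for all $T$, and $\ell\circ\Pi=0$. Hence there is $\gamma>0$ such that
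$$\ell(H(X+\delta))\ge\gamma|\delta|^2\qquad\text{for small }\delta\in E.\tag{6}$$

**The estimate.** Fix any control, and let $X+\delta(s)$ be its trajectory. Gronwall's inequality gives $\sup_s|\delta(s)|=O(\varepsilon)$, and
$$\dot\delta=-\Pi\delta+\varepsilon G_u(X)+\varepsilon DG_u(X)\delta+O(|\delta|^2).$$
Let $\pi_j$ be the orthogonal projection onto $W_j^\perp$. It commutes with $\Pi$, since $\Pi$ is self-adjoint and preserves $W_j$. For $j\ge1$, Lemma A.1 gives
$$\tfrac{d}{ds}\pi_j\delta=-\Pi\pi_j\delta+O\big(\varepsilon|\pi_{j-1}\delta|+|\delta|^2\big).$$
Write $\eta=\|\delta\|_{L^2(0,S)}$. Start from $\int_0^S|\pi_0\delta|\le C\eta$. Gronwall's inequality and induction on $j$ then give
$$\int_0^S|\pi_j\delta|\,ds\le C(\varepsilon^j\eta+\eta^2),\qquad 0\le j\le k-2.\tag{7}$$

The functional $\ell$ annihilates $G_u(X)$ and $DG_u(X)W_{k-2}$. Thus (6) implies
$$\tfrac d{ds}\ell(\delta)\ge\gamma|\delta|^2-C\varepsilon|\pi_{k-2}\delta|-C\varepsilon|\delta|^2.$$
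Integrating and using (7), we obtain for small $\varepsilon$
$$\ell(\delta(S))\ge\tfrac\gamma2\eta^2-C\varepsilon^{k-1}\eta\ge-\frac{C^2}{2\gamma}\varepsilon^{2k-2}.$$
A ball of radius $\rho$ contains a displacement on which $\ell$ equals $-\rho\|\ell\|$. The theorem follows. □

### A.3. Proof of Proposition 4.3

**Step 1: a control that fixes the trajectory.** Shrink the given interval to an open interval on which $H$ is $C^2$. Choose $s_*$ in it that maximizes $\dim V_1(X(s))$. Choose fields $f_a=G_{u_a}$, $1\le a\le n$, whose 1-jets at $X(s_*)$ span the 1-jets of $\mathfrak g$ there.

By maximality and lower semicontinuity of rank, the map $\theta\mapsto\sum_a\theta_af_a(X(s))$ has constant rank on a closed interval $I$ around $s_*$. After shrinking $I$, its kernel has a $C^1$ basis $\theta^1(s),\dots,\theta^p(s)$ with $\|\theta^l(s)\|_1\le\frac12$. Set $\theta^0=0$ and
$$B_l(s)=\sum_a\theta_a^l(s)Df_a(X(s)).$$
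The operators $B_l(s_*)$ span $\{Df(X(s_*)):f\in\mathfrak g,\ f(X(s_*))=0\}$.

Partition $I$ into measurable sets $I_0,\dots,I_p$, each of which meets every subinterval in positive measure. To obtain them, place $p+1$ new disjoint fat Cantor sets in each rational subinterval in turn, and add the remainder to $I_0$. Let $\theta=\theta^l$ and $B=B_l$ on $I_l$, and let both vanish outside $I$. Consider
$$\dot Y=H(Y,s)+\sum_a\big(\varepsilon\theta_a(s)+\alpha_a(s)\big)f_a(Y),\qquad Y(0)=X.\tag{8}$$
For $\alpha=0$ the solution is $X(s)$. Taylor's theorem and Gronwall's inequality give, for small $\alpha$ and uniformly in $\varepsilon\le1$,
$$Y(S)=X(S)+L_\varepsilon\alpha+O(\|\alpha\|_\infty^2),\qquad L_\varepsilon\alpha=\int_0^S\Psi_\varepsilon(s)\sum_a\alpha_a(s)f_a(X(s))\,ds.\tag{9}$$
Here $\partial_s\Psi_\varepsilon=-\Psi_\varepsilon(DH+\varepsilon B)$ and $\Psi_\varepsilon(S)=\mathrm{Id}$, with $DH$ evaluated along $X(s)$. The matrix $\Psi_\varepsilon(s)$ is a power series in $\varepsilon$, uniformly convergent in $s$, whose coefficients are Lipschitz in $s$.

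**Step 2: the linearized gain.** Work modulo $\varepsilon^k$, in the finite-dimensional space $E[\varepsilon]/(\varepsilon^k)$. Let $\mathcal M$ be the real span of the elements $\varepsilon^j\Psi_\varepsilon(s)f_a(X(s))$ with $j\ge0$ and $s\in I$.

Suppose that $b:I\to E$ is $C^1$ and that $\varepsilon^j\Psi_\varepsilon(s)b(s)\in\mathcal M$ for all $s\in I$. Differentiation gives
$$\varepsilon^j\Psi_\varepsilon\,(\dot b-DH\,b-\varepsilon B_lb)\in\mathcal M$$
almost everywhere on $I_l$. The expression is continuous in $s$, and these times are dense, so the inclusion holds on all of $I$. Subtracting the case $l=0$ gives $\varepsilon^{j+1}\Psi_\varepsilon B_lb\in\mathcal M$ on $I$.

The curve $B_lb$ is again $C^1$, so we may iterate, starting from $b=f_a(X(\cdot))$. As $\varepsilon\mathcal M\subset\mathcal M$, we obtain
$$\varepsilon^{k-1}\Psi_\varepsilon(s_*)V_k(X(s_*))\subset\mathcal M.$$
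Since $\Psi_0(s_*)$ is invertible, this says that $\varepsilon^{k-1}E\subset\mathcal M$.

In finite dimension, the integrals of a continuous curve against bounded scalar functions fill the span of its values. Apply this to $\varepsilon^{k-1}v$ for $v$ in a basis of $E$. We get controls $\alpha_{v,\varepsilon}$, linear in $v$ and polynomial in $\varepsilon$, such that
$$\|\alpha_{v,\varepsilon}\|_\infty\le C|v|,\qquad L_\varepsilon\alpha_{v,\varepsilon}=\varepsilon^{k-1}v+O(\varepsilon^k|v|).$$

**Step 3: the nonlinear error.** For $|v|\le1$, take $\alpha=\eta\alpha_{v,\varepsilon}$ with $\eta=c_0\varepsilon^{\max\{1,k-1\}}$. By (9),
$$Y(S)-X(S)=\eta\varepsilon^{k-1}v+O(\eta\varepsilon^k+\eta^2).$$
For small $c_0$ and $\varepsilon$, the error is at most $\frac14\eta\varepsilon^{k-1}$. Moreover, $\lambda=\theta+\alpha/\varepsilon$ satisfies $\|\lambda(s)\|_1\le1$.

**Step 4: ordinary controls.** Divide $[0,S]$ into $M$ equal intervals. On each interval $J$, apply $\operatorname{sign}(\int_J\lambda_a)\,u_a$ for time $|\int_J\lambda_a|$, successively for $a=1,\dots,n$. Apply $0$ for the remaining time.

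The resulting coefficient function $\lambda^M$ depends continuously on $v$ in $L^1$, and
$$\Big\|\int_0^s(\lambda^M-\lambda)\Big\|_1\le2S/M.$$
Integration by parts gives $\int_0^s\sum_a(\lambda_a^M-\lambda_a)f_a(Y)=O(1/M)$. By Gronwall's inequality, the new trajectory $Y^M$ is within $O(1/M)$ of $Y$, uniformly in $v$.

For large $M$, the continuous map $\Phi(v)=(Y^M(S)-X(S))/(\eta\varepsilon^{k-1})$ therefore satisfies $|\Phi(v)-v|\le\frac12$ on the unit ball. For each $|v'|\le\frac12$, Brouwer's theorem gives a fixed point of $v\mapsto v-\Phi(v)+v'$. Hence $\rho(\varepsilon)\ge\frac12\eta\varepsilon^{k-1}$. □

### A.4. Proof of Theorem 4.4

For small $s$, the dataset $X(s)$ is admissible and has the same space $E$. If no token is shared initially, this also persists for small $s$. By Proposition 4.3, it suffices to prove that $V_k(X)=E$ for each admissible $X$ with $N\le\binom{2k}{k}$, and that $V_1(X)=E$ when no token is shared.

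Choose a unit vector $w$ such that $y\mapsto w\cdot y$ is injective on the set of all tokens, and also on the set of all tokens centered by their sample's mean. Put
$$t_y=w\cdot y,\qquad Z_i(z)=\sum_yn_i(y)e^{zt_y},\qquad \Lambda_i=\log Z_i,\qquad a_i(y;z)=\frac{n_i(y)e^{zt_y}}{Z_i(z)}.$$
The function $\Lambda_i''$ determines the centered projected sample, and $\Lambda_i''(0)$ is its variance. Admissibility therefore gives
$$\Lambda_i''(0)>0,\qquad\Lambda_i''\ne\Lambda_{i'}''\quad(i\ne i').\tag{10}$$

By Hadamard's factorization theorem, two entire functions of exponential type with the same zeros and multiplicities differ by a factor $e^{az+b}$. So (10) implies that each $Z_i$ has a complex zero, and that any two of them vanish to different orders somewhere. The meromorphic function $\Lambda_i''$ has only double poles, with leading coefficient $-\operatorname{ord}_\zeta Z_i$ at $\zeta$.

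For $A=vw^\top$, formula (2) becomes
$$G_u(X)(i,y)=v\big[t_y+\Lambda_i'(|v|^2t_y+v\cdot b)\big]+2b.\tag{11}$$
We read such expressions as vector fields on $E$, computing $t$ and $\Lambda$ from the current token positions.

**Lemma A.3.** *For every real polynomial $p$, every $z\in\mathbb R$ and every $e\in\mathbb R^d$, some element of $\mathfrak g$ has the same 1-jet at $X$ as the field $e\,p(t)\Lambda''(z)$.*

*Proof.* We may take $|e|=1$. Let $L$ be a linear functional on 1-jets at $X$ that annihilates $\mathfrak g$. Setting $A=0$ shows that $\mathfrak g$ contains the constant fields. Taking $v=\sqrt\nu\,e$ and small $b$ in (11) shows that
$$L\big(e[t+\Lambda'(\nu t+z)]\big)=0$$
on a nonempty open set of $(\nu,z)$. By analyticity, this holds on all of $\mathbb R^2$. Differentiating at $\nu=0$ gives $L(e\Lambda''(z))=0$ and $L(e\,t^n\Lambda^{(n+1)}(z))=0$ for $n\ge1$. Thus $z\mapsto L(e\,t^n\Lambda''(z))$ is a polynomial for every $n\ge0$.

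We have $\Lambda_i''=\sum_yt_y\,\partial_za_i(y;z)$. Its derivative with respect to the projected position of $y$ in sample $i$ is
$$\partial_z^2\big(z\,a_i(y;z)\big).\tag{12}$$
All $z$-derivatives of positive order of the weights decay exponentially as $z\to+\infty$. The polynomial therefore tends to zero, so it vanishes identically. Since $L$ was arbitrary, the lemma follows. □

Define
$$\begin{aligned}U_j&=\{\sigma\in\mathbb R^N:\ [\sigma,y,e]\in V_j(X)\text{ for all }y,e\},\\ \mathcal L&=\operatorname{span}\{(\Lambda_i''(z))_i:\ z\in\mathbb R\}.\end{aligned}$$
Let $p_y$ be a polynomial equal to $1$ at $t_y$ and to $0$ at the other projected tokens. Lemma A.3 with $p=p_y$ gives $\mathcal L\subset U_1$. If no token is shared, this and $\Lambda_i''(0)>0$ already give $V_1(X)=E$.

For the general case we use two subspaces of $\mathbb C^N$.

- $\mathcal N$ is spanned by the vectors $(n_i(y))_i$. It contains the constants and every vector $(Z_i^{(n)}(\zeta))_i$.
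- $\mathcal D$ is spanned by the vectors whose $i$-th entry is the coefficient of $(z-\zeta)^{-n}$ in the Laurent series of $1/Z_i$ at $\zeta$, for $\zeta\in\mathbb C$ and $n\ge1$.

**Lemma A.4.** *After complexification, $\mathcal N\mathcal D\,U_j\subset U_{j+1}$.*

*Proof.* Let $\omega$ be a finite real linear combination of point evaluations on $\mathbb R$ such that $\omega(\Lambda_i'')=0$ for all $i$. The field $f=e\,p_{y'}(t)\,\omega(\Lambda'')$ vanishes at $X$. By Lemma A.3, it has the 1-jet of an element of $\mathfrak g$. By (12),
$$Df(X)[\sigma,y,w]=[\tau\sigma,y',e],\qquad\tau_i=\omega\big(\partial_z^2(z\,a_i(y;z))\big).$$
Let $\mathcal F$ be the span of these vectors $\tau$, over all $y$ and all such $\omega$. Then $\mathcal FU_j\subset U_{j+1}$. It remains to show that every $c$ annihilating $\mathcal F$ annihilates $\mathcal N\mathcal D$.

Fix $y$, and put $\phi(z)=z\sum_ic_ia_i(y;z)$. Every $\omega$ that annihilates all $\Lambda_i''$ also annihilates $\phi''$. So $\phi''$ is a linear combination of the $\Lambda_i''$, first on $\mathbb R$ and then on $\mathbb C$ by continuation. Its poles therefore have order at most two.

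A pole of $\phi$ would give $\phi''$ a pole of order at least three. Hence $\phi$ is entire. Since $Z_i(0)\ne0$, the function $\sum_ic_in_i(y)/Z_i(z)$ is entire as well. All its polar coefficients vanish, which is the required statement. □

Consequently, the complexification of $U_k$ contains $\mathcal L\,\mathcal N^{k-1}\mathcal D^{k-1}$. Say that a vector *isolates in* an index set $I$ if it is nonzero at exactly one index of $I$.

Each of $\mathcal L$, $\mathcal N$ and $\mathcal D$ contains a vector that is nonzero at any prescribed index. For $\mathcal D$, this holds because each $Z_i$ has a zero. An isolating product can therefore be padded with further factors from these spaces and still isolate.

**Lemma A.5.** *If $a,b\ge0$ and $0<|I|<\binom{a+b+2}{a+1}$, then some vector of $\mathcal N^a\mathcal D^b$ isolates in $I$.*

*Proof.* We use induction on $|I|$. Padding settles the case $|I|=1$.

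Otherwise, choose $\zeta$ at which the orders of the $Z_i$, $i\in I$, are not all equal. Let $n_-<n_+$ be the least and greatest orders, attained on the disjoint sets $I_-$ and $I_+$. Within $I$, the vector $(Z_i^{(n_-)}(\zeta))_i\in\mathcal N$ has support $I_-$. The coefficient of $(z-\zeta)^{-n_+}$ in $1/Z_i$ gives a vector of $\mathcal D$ whose support within $I$ is $I_+$.

By Pascal's rule,
$$|I_-|<\binom{a+b+1}{a}\qquad\text{or}\qquad|I_+|<\binom{a+b+1}{a+1}.$$
In the first case $a\ge1$. Apply the induction hypothesis to $(I_-,a-1,b)$ and multiply by the first vector. In the second case $b\ge1$. Apply it to $(I_+,a,b-1)$ and multiply by the second vector. □

Now suppose that a nonzero $c$ annihilates $U_k$, and let $I$ be its support. We find a vector of $\mathcal L\,\mathcal N^{k-1}\mathcal D^{k-1}$ that isolates in $I$, which is a contradiction.

*Case 1: two of the functions $\Lambda_i''$, $i\in I$, are linearly independent.* Then some $\sigma\in\mathcal L$ vanishes at some but not all indices of $I$. Its support within $I$ is nonempty and has fewer than $\binom{2k}{k}$ elements. Apply Lemma A.5 to this support with $a=b=k-1$, and multiply by $\sigma$.

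*Case 2: $\Lambda_i''=\gamma_i\Lambda_{i_0}''$ for some $i_0\in I$ and all $i\in I$.* The $\gamma_i$ are distinct by (10). At a zero $\zeta$ of $Z_{i_0}$, the orders $\operatorname{ord}_\zeta Z_i=\gamma_i\operatorname{ord}_\zeta Z_{i_0}$ are therefore distinct. The highest polar coefficient at $\zeta$ isolates in $I$. Since $k\ge2$, it can be padded to the required product.

Thus $U_k=\mathbb R^N$, and so $V_k(X)=E$. □

### A.5. Proof of Theorem 4.6

**The dataset.** Put $q=2j-1$ and $n=2^{2K+1}$, so that $K=4q+1$. For $1\le l\le K$, let
$$\mathcal A_l=2^{l-1}\cdot\{1,3,\dots,2n-1\}.$$
Index the samples by $a\in\mathcal A_1\times\dots\times\mathcal A_K$. In the notation of Section A.1, take $y_0=e_2$ and
$$P_a(\xi)=\prod_{l=1}^K(1+\xi^{a_l}).$$
The $a_l$ have different 2-adic valuations, so their $2^K$ subset sums are distinct. Hence no sample repeats a token.

The polynomial $P_a$ determines $a$. Indeed, its least positive exponent is the least $a_l$, and we can divide by that factor and repeat. All samples have the same first endpoint $y_0$ on the line, so no two are shifts of each other. We obtain an admissible dataset with $N=n^K$.

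**A relation.** Every $P_a$ divides $Q=\prod_l\prod_{b\in\mathcal A_l}(1+\xi^b)$. We have $\deg Q<2^Kn^2$ and $\deg P_a<2^{K+1}n$. The space $\mathcal R$ is spanned by the coefficient vectors, indexed by $a$, of the bivariate polynomials $P_a(\xi')\,(Q/P_a)(\xi)$. Hence
$$\dim\mathcal R\le2^{2K+1}n^3=n^4,\qquad\dim\mathcal R^q\le n^{4q}<N.$$
Choose a nonzero $c$ annihilating $\mathcal R^q$. Then $\ell(\delta)=\sum_ac_a\,e_1\cdot\delta(a,y_0)$ is nonzero and vanishes on $W_{2j-1}$.

**The estimate.** With $h=0$, Taylor expansion in $\varepsilon$ gives the displacement
$$\delta(s)=\sum_{p=1}^j\varepsilon^p\delta_p(s)+O(\varepsilon^{j+1}),$$
uniformly over controls. Here $\delta_p(0)=0$ and $\dot\delta_1=G_u(X)$. For $p\ge2$, the derivative $\dot\delta_p$ is a linear combination of terms
$$D^bG_u(X)[\delta_{p_1},\dots,\delta_{p_b}],\qquad p_1+\dots+p_b=p-1.$$
Since $\sum_l(2p_l-1)+b+1=2p-1$, Lemma A.1 and induction give $\delta_p(s)\in W_{2p-1}$. Therefore $\ell(\delta(S))=O(\varepsilon^{j+1})$, which bounds $\rho(\varepsilon)$.

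A Lie bracket of length $p$, evaluated at $X$, is a linear combination of nested derivatives of the same kind, involving $p$ fields in total. The same induction places it in $W_{2p-1}$. Thus $\ell$ annihilates all brackets of length at most $j$. □

### A.6. Proof of Proposition 5.1

The controller (5) is smooth, permutation equivariant and odd in $u$. As in Section A.4, it suffices to prove that $V_1(X)=E$ at every admissible $X$. Suppose that vectors $c(i,y)\in\mathbb R^d$ satisfy
$$\sum_{i,y}c(i,y)\cdot\tanh\big(G_u(X)(i,y)\big)=0\qquad\text{for all }u\in\mathcal U,$$
where $G_u$ denotes ANC. For a diagonal sign matrix $O$, replacing $(A,b)$ by $(OA,Ob)$ multiplies every output token by $O$. So the identity holds separately in each coordinate. By symmetry, we treat the first.

With $w$ as in Section A.4, consider the analytic functions
$$F_{i,y}(\nu,z)=t_y+\Lambda_i'(\nu t_y+z).$$
They are pairwise different. Indeed, equality of $F_{i,y}$ and $F_{i',y'}$ along $\nu=0$ forces $i=i'$ by (10), and then $y=y'$. We can therefore choose small $\nu>0$ and $|z|<\nu$ at which all their values are distinct.

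In (11), take
$$v=\sqrt{\nu/2}\,(e_1+e_2),\qquad b=(z/\nu)v+\beta(e_1-e_2).$$
Then $v\cdot b=z$, and these parameters lie in $\mathcal U$ for small $\beta$. The identity becomes
$$\sum_{i,y}c(i,y)_1\tanh(\tau_{i,y}+2\beta)=0,$$
with distinct real numbers $\tau_{i,y}$ independent of $\beta$. As meromorphic functions of $\beta$, these translates of $\tanh$ have disjoint nonempty sets of poles. All the coefficients therefore vanish.

Hence $V_1(X)=E$. Proposition 4.3 gives $\rho(\varepsilon)\ge c\varepsilon$, and Gronwall's inequality gives $\rho(\varepsilon)\le C\varepsilon$. □
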